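\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Bs}{\mathfrak B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\Per}{\operatorname{Per}_{\mathrm c}}
\newcommand{\mc}{m_{\mathrm c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{Brownian Symmetrization Decreases Perimeter\\ up to a Sharp Logarithmic Term}
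\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownian symmetrization replaces a simply connected planar domain by
Gross's domain with the same real exit marginal. It was conjectured never
to increase perimeter, and Boudabra recently found counterexamples.

We determine the order of magnitude by which the conjecture can fail. If a
domain has width $1$ and conformal perimeter $P$, its symmetrization has
perimeter at most $P+C\log P$. For an explicit family of domains it has
perimeter at least $P+\frac4\pi\log P-C$. The upper bound does not use
univalence: it is a rearrangement inequality, with leading constant one,
for the variation of the conjugate function.

We also compute the least perimeter among the planar Skorokhod embeddings
of a given law, up to an error of optimal logarithmic order. It equals
$4/\pi$ times a logarithmic integral of the derivative of the barycentre
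function of the law.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.}
Primary 49Q10, 60J65; Secondary 30C70, 30H10, 42A50.

\medskip
\noindent\textbf{Keywords.}
Planar Skorokhod embedding, Brownian symmetrization, conformal perimeter,
rearrangement inequality, conjugate function.

\section{Introduction and Problem Formulation}

For a simply connected domain $U\ni0$, let $\mu_U$ be the law of the real
part of the point at which planar Brownian motion from $0$ leaves $U$. The
planar Skorokhod embedding problem is to solve $\mu_U=\mu$ for a given
centered law $\mu$. We write $\mathcal C(\mu)$ for the set of solutions.
All prescribed laws in this paper are nondegenerate and have bounded
support.

Gross \cite{Gross} found a distinguished solution. Let $Q$ be the quantile
function of $\mu$ and put
\[
q_\mu(t)=Q(1-|t|/\pi),\qquad -\pi<t<\pi .
\]
The analytic completion $g_\mu$ of $q_\mu$ is univalent, and
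$U^G_\mu=g_\mu(\D)$ belongs to $\mathcal C(\mu)$. The operation
$\Bs(U)=U^G_{\mu_U}$ is the Brownian symmetrization of Boudabra and Hamza
\cite{BH}. On bounded domains it agrees with a symmetrization of
Baernstein studied by Pruss \cite{Pruss}. It increases neither the
Skorokhod energy \cite{BBH} nor the area; see \cite{Pruss,Bq} and the
account in \cite{B}.

The same was expected \cite{BBH} of the conformal perimeter
\[
\Per(U)=2\pi\|f_U'\|_{\mathbf H^1},
\]
where $f_U:\D\to U$ is a Riemann map fixing $0$. This is the length of the
boundary, with both sides of a slit counted. Boudabra \cite{B} disproved
the conjecture and began the study of
\[
\mc(\mu)=\inf_{U\in\mathcal C(\mu)}\Per(U).
\]
It is shown in \cite{B} that a finite infimum is attained, and that
$U^G_\mu$ attains it when $U^G_\mu$ is bounded and convex. Outside the
convex case, \cite{B} gives no bound for $\Per(\Bs(U))$ in terms of
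$\Per(U)$, and it asks whether finiteness is preserved.

Our question is how much perimeter Brownian symmetrization can add. The
answer does not depend on univalence, so we state it for functions. Let
$u$ be a bounded real function on $\T$, let $f=u+i\mathcal Hu$ be its
analytic completion, and let $\mu$ be its law under normalized arc length
$m$. Then $u^\#=q_\mu$ is the symmetric decreasing rearrangement of $u$.
Put $\cJ(u)=2\pi\|f'\|_{\mathbf H^1}$. When this is finite,
\[
\cV(u):=\int_{-\pi}^{\pi}|\mathcal Hu'|\,dt\ \le\
\int_{-\pi}^{\pi}\sqrt{u'^2+(\mathcal Hu')^2}\,dt=\cJ(u).
\]
Throughout, $[a,b]$ is the convex hull of the support of $\mu$, and
$\ell=b-a$. Thus $\cJ(u)\ge2\ell$. If $u=\re f_U$, then $\ell$ is the
\emph{width} of $U$, that is, the length of its projection on $\R$. The
letters $c,C$ denote positive absolute constants, and the constants
implied by $O(\cdot)$ and $\asymp$ are absolute.

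\begin{theorem}[Perimeter inequality]\label{thm:main}
If $u$ is nonconstant and $\cJ(u)<\infty$, then
\[
\cJ(u^\#)\le\cV(u)+C\,\ell\log\frac{\cJ(u)}{\ell}.
\]
In particular, every simply connected domain $U\ni0$ of width $\ell$ and
finite conformal perimeter satisfies
\[
\boxed{\ \Per(\Bs(U))\le\Per(U)+C\,\ell\log\frac{\Per(U)}{\ell}.\ }
\]
\end{theorem}

\begin{theorem}[The logarithm is necessary]\label{thm:sharp}
For every sufficiently large $P$ there is a simply connected domain
$U\ni0$ of width $1$ such that $\Per(U)=P$ and
\[
\Per(\Bs(U))\ge P+\frac4\pi\log P-C .
\]
\end{theorem}

The conjecture is therefore true to first order:
$\Per(U^G_\mu)/\mc(\mu)\to1$, uniformly in $\mu$, as
$\mc(\mu)/\ell\to\infty$. The difference of the two perimeters is
nevertheless unbounded at fixed width. Theorem~\ref{thm:main} also
contains a positive answer to the finiteness question of \cite{B}.

The proof identifies the first-order term. Let $X$ have law $\mu$, let
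$x_0=Q(1/2)$, and set
\[
\beta(x)=
\begin{cases}
\mathbf E[X\mid X>x],& x_0<x<b,\\
\mathbf E[X\mid X\le x],& a<x<x_0,
\end{cases}
\qquad
\cS(\mu)=\int_a^b\log^+\frac1{\beta'(x)}\,dx .
\]
To the right of the median, $\beta$ is the barycentre function used by
Az\'ema and Yor \cite{AY} in the one-dimensional embedding problem. It is
nondecreasing on each of the two intervals, and $\beta'$ is its
almost everywhere derivative.

\begin{theorem}[The optimal value]\label{thm:value}
If $\cS(\mu)<\infty$, then
\[
\boxed{\ \mc(\mu)=\frac4\pi\,\cS(\mu)
+O\Bigl(\ell\log\Bigl(2+\frac{\cS(\mu)}\ell\Bigr)\Bigr),\ }
\]
and the order of the error term cannot be improved. The same formula holds
for $\Per(U^G_\mu)$. If $\cS(\mu)=\infty$, both perimeters are infinite.
\end{theorem}

The constant $4/\pi$ has a simple meaning. A vertical well of width $w$
and depth $d$ costs length $2d$, and it damps the exit density by
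$e^{-\pi d/w}$ over an interval of length $w$. Adding $\pi d$ to $\cS$
takes one such well above and one below.

Our estimate for $U^G_\mu$ adapts to a strip the classical integration of
$R\log R$ for functions $R$ of positive real part. It is close in spirit
to the sharp forms of Zygmund's $L\log L$ inequality due to Pichorides
\cite{Pich} and to Ess\'en, Shea and Stanton \cite{ESS}. Integrability of
the logarithm of the density appears as a sufficient condition in
\cite[Proposition~3.16]{B}, and earlier, for radial projections of
harmonic measure, in work of Rashkovskii \cite{Rash}. The main work lies
in the matching lower bound, where nothing is known about the shape of the
competitor. Its classical ingredients are the sawtooth regions of Lusin
and Privalov and the inequalities \eqref{eq:HL} below.

Section~\ref{sec:tools} collects notation. Sections~\ref{sec:gross}
and~\ref{sec:lower} prove the upper and lower bounds, and
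Section~\ref{sec:family} proves Theorem~\ref{thm:sharp}. Two lemmas marked
$\dagger$ are proved in the appendix.

\section{Hardy spaces and the barycentre integral}\label{sec:tools}

\subsection{Classical facts}

We use the following results from \cite{Duren,Garnett}. If
$f'\in\mathbf H^1$, then $f$ is continuous on $\overline\D$, and the
derivatives of the dilates $f(rz)$ tend to $f'$ in $\mathbf H^1$ as
$r\uparrow1$. If $f$ is analytic in $\D$ and continuous on $\overline\D$,
then $2\pi\|f'\|_{\mathbf H^1}$ is the total variation of $f|_\T$. Being a
supremum of integral means, $\|f'\|_{\mathbf H^1}$ is lower semicontinuous
under locally uniform convergence.

For $\zeta\in\T$, let $\Delta_\zeta$ be the convex hull of $\zeta$ and the
disc $\{|z|\le1/2\}$, and put $NF(\zeta)=\sup_{\Delta_\zeta\cap\D}|F|$.
The Hardy--Littlewood maximal theorem and the theorem of M.~Riesz give
\begin{equation}\label{eq:HL}
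\|NF\|_{L^p(m)}\le C\|F\|_{\mathbf H^p}\ \ (1\le p\le2),\qquad
\|F\|_{\mathbf H^p}\le\frac{C}{p-1}\|\re F\|_{L^p(m)}\ \ (1<p\le2),
\end{equation}
for $F\in\mathbf H^p$, the second provided that $F(0)$ is real.

\subsection{Blocks}

Laws need not be centered in Sections~\ref{sec:tools}--\ref{sec:lower}.
Let $\rho$ be the density of the absolutely continuous part of $\mu$, and
put
\[
T(x)=\min\{\mu((-\infty,x]),\,\mu((x,\infty))\},\qquad
\xi(x)=|\beta(x)-x|.
\]
The product $T\xi$ equals $\int_x^bT$ for $x>x_0$ and $\int_a^xT$ for
$x<x_0$. Differentiation gives
\begin{equation}\label{eq:beta}
\beta'=\rho\,\xi/T\qquad\text{almost everywhere in }(a,b).
\end{equation}
The \emph{blocks} of $\mu$ are the intervals
\[
J_k^-=\bigl(Q(2^{-k-1}),Q(2^{-k})\bigr),\qquad
J_k^+=\bigl(Q(1-2^{-k}),Q(1-2^{-k-1})\bigr),\qquad k\ge1 .
\]
They partition $(a,b)$ up to a countable set. For $J=J_k^\pm$ put
$t_J=2^{-k}$, so that $t_J/2\le T\le t_J$ on $J$. A block may be empty,
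and we use the convention $0\log(\cdot)=0$.

\begin{lemma}\label{lem:blocks}
$\dagger$ One has
$\displaystyle\cS(\mu)=\sum_J\int_J\log^+\frac{t_J}{|J|\rho(x)}\,dx+O(\ell)$.
\end{lemma}

\begin{lemma}\label{lem:lsc}
$\dagger$ Suppose that $u_n\to u$ uniformly on $\T$, where $u$ is
continuous and nonconstant. Then the corresponding laws satisfy
$\cS(\mu)\le\liminf\cS(\mu_n)$.
\end{lemma}

\section{The perimeter of the Gross embedding}\label{sec:gross}

\begin{proposition}\label{prop:gross}
If $\cS=\cS(\mu)$ is finite, then
\begin{equation}\label{eq:grossup}
\cJ(q_\mu)\le\frac4\pi\cS+C\ell\log(2+\cS/\ell).
\end{equation}
If in addition $\mu$ has atoms at $a$ and $b$, then
\begin{equation}\label{eq:grosslow}
\cJ(q_\mu)\ge\frac4\pi\cS-C\ell .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1. Passage to a strip.}
By \eqref{eq:beta}, $\rho>0$ almost everywhere in $(a,b)$. Let $F$ be the
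distribution function of $\mu$. The image of $dx$ on $(a,b)$ under $F$ is
$dQ$, and the image of $\rho\,dx$ is dominated by Lebesgue measure. Hence
$Q$ is absolutely continuous. Since $Q(F(x))=x$, we get
$Q'(F(x))=1/\rho(x)$ for almost every $x$.

Define $\Psi(\zeta)=g_\mu(\tanh(\zeta/2))$ for
$|\operatorname{Im}\zeta|<\pi/2$. Its real part is bounded and equals
$Q(\Theta(\sigma))$ at $\sigma\pm i\pi/2$, where
$\Theta(\sigma)=\frac2\pi\arctan e^\sigma$. Put $w=(Q\circ\Theta)'\ge0$.

Each block $J$ was defined from a dyadic subinterval of $(0,1)$. Let
$\tilde J$ be the preimage of that subinterval under $\Theta$. Since
$\Theta'=\pi^{-1}\sin\pi\Theta\asymp t_J$ on $\tilde J$, these intervals
have length $\asymp1$. They tile $\R$, and $\int_{\tilde J}w=|J|$.
Changing variables in Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:Sw}
\cS=\sum_J\int_{\tilde J}w\log^+\frac{w}{|J|}\,d\sigma+O(\ell).
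\end{equation}

In Steps 2 and 3 we assume that $\mu$ has atoms at $a$ and $b$, so that
$w$ has compact support. By Poisson's formula for the strip,
\[
R(\zeta):=\Psi'(\zeta)=\frac1\pi\int_\R\frac{w(s)\,ds}{\cosh(\zeta-s)} .
\]
Thus $R$ decays exponentially at both ends of the strip, uniformly in
$\operatorname{Im}\zeta$. For $0\le\eta<\pi/2$, the function
$w_\eta=\re R(\cdot+i\eta)$ is the convolution of $w$ with a positive
probability density $k_\eta$, and $k_0=1/(\pi\cosh)$. Set
\[
L_\eta=\int_\R|R(\sigma+i\eta)|\,d\sigma,\qquad
D_\eta=\int_\R w_\eta\log w_\eta-\int_\R w_0\log w_0 .
\]

\medskip\noindent\textit{Step 2. Limits as $\eta\uparrow\pi/2$.}
The maps $\Psi(\frac{4\eta}\pi\operatorname{artanh}z)$ are continuous on
$\overline\D$, have boundary variation $2L_\eta$, and tend to $g_\mu$
locally uniformly. So $\cJ(q_\mu)\le\liminf2L_\eta$. Conversely, if
$\cJ(q_\mu)<\infty$, then $\Psi(\cdot+i\eta)$ is an average of translates
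of the two boundary functions of $\Psi$, each of which has variation
$\cJ(q_\mu)/2$. Therefore
\begin{equation}\label{eq:limL}
2L_\eta\longrightarrow\cJ(q_\mu).
\end{equation}

By Jensen's inequality and Fatou's lemma,
$\int w_\eta\log w_\eta\to\int w\log w$; the exponential decay controls
the negative parts. Since $w\log(w/|J|)\ge-|J|$, formula \eqref{eq:Sw}
yields
\[
\int w\log w=\cS+\sum_J|J|\log|J|+O(\ell).
\]
Put $c_J=\int_{\tilde J}w_0$. From $|k_0'|\le k_0$ we see that $\log w_0$
is $1$-Lipschitz. Hence $k_0*\log w_0=\log c_J+O(1)$ on $\tilde J$, and
\[
\int w_0\log w_0=\int w\,(k_0*\log w_0)=\sum_J|J|\log c_J+O(\ell).
\]
Moreover $c_J\ge c|J|$ and $\sum c_J=\ell$, so
$\sum|J|\log(c_J/|J|)=O(\ell)$. It follows that
\begin{equation}\label{eq:limD}
\lim D_\eta=\cS+O(\ell).
\end{equation}

\medskip\noindent\textit{Step 3. A contour integral.}
Write $R=|R|e^{i\phi}$ with $|\phi|<\pi/2$. By Cauchy's theorem, the
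integral of $R\log R$ along $\R+i\eta$ does not depend on $\eta$. Taking
real parts, we obtain on this line
\[
\int|R|\,\phi\sin\phi=D_\eta+\int w_\eta\log\frac{|R|}{w_\eta}.
\]
The last integral is nonnegative, and by Jensen's inequality it is at most
$\ell\log(L_\eta/\ell)$. Since
$0\le\frac\pi2-\phi\sin\phi\le\pi\cos\phi$, we get
\[
D_\eta\le\frac\pi2L_\eta\le D_\eta+\ell\log\frac{L_\eta}\ell+\pi\ell .
\]
With \eqref{eq:limL} and \eqref{eq:limD}, the left inequality gives
\eqref{eq:grosslow}. As $\log s\le s$ and $\pi/2>1$, the right inequality
gives $\limsup L_\eta\le C(\cS+\ell)$. Inserting this in the logarithm
gives \eqref{eq:grossup}.

\medskip\noindent\textit{Step 4. General laws.}
Truncate $q_\mu$ at the values $Q(2^{-n})$ and $Q(1-2^{-n})$. The new law
has atoms at both ends. By \eqref{eq:Sw}, its barycentre integral is at
most $\cS+C\ell$. Apply \eqref{eq:grossup} to it, let $n\to\infty$, and
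use the lower semicontinuity of $\cJ$.
\end{proof}

\section{A lower bound for every competitor}\label{sec:lower}

\begin{proposition}\label{prop:lower}
If $u$ is nonconstant, has law $\mu$, and $\cJ(u)<\infty$, then
\[
\frac4\pi\cS(\mu)\le\cV(u)+C\ell\log\frac{\cJ(u)}\ell .
\]
\end{proposition}

The mechanism is easiest to describe for a domain. If $A$ is analytic with
positive real part, the Cauchy--Riemann equations show that the integral
of $\partial_y\log|A|$ over any horizontal segment is at most $\pi$. We
integrate $\partial_y\log|A|$ over a union of vertical segments, at least
one over each abscissa, which run from places where $|A|$ is controlled to
the boundary, where $|A|$ is roughly at least $1/\rho$. The constant is
sharp only if this union meets every horizontal chord in a \emph{single}
interval. Section~\ref{ssec:choice} arranges this, and
Section~\ref{ssec:release} controls $|A|$ at the lower ends of the
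segments.

By dilation and Lemma~\ref{lem:lsc}, we may assume that $f=u+iv$ is
analytic in a neighbourhood of $\overline\D$. Write $P=\cJ(u)$ and
$V=\cV(u)$.

\subsection{Leaves and sawtooth regions}

Call $x$ \emph{regular} if it is not a critical value of $u$ on
$\overline\D$ or of $u|_\T$. This excludes finitely many values. For
regular $x$, the set $\{u=x\}\cap\overline\D$ is a finite union of
disjoint crosscuts transversal to $\T$, since the maximum principle rules
out closed curves. We call these crosscuts the \emph{vertical leaves} with
abscissa $x$. The function $v$ is strictly monotone on a vertical leaf
$\gamma$. The words ``above'' and ``below'' refer to this order, and
$\gamma^+\in\T$ is the top of $\gamma$. We integrate over vertical leaves
by
\[
\int\varphi(\gamma)\,d\gamma=\int_a^b\sum_{\gamma\subset\{u=x\}}
\varphi(\gamma)\,dx .
\]

\emph{Horizontal leaves} are defined in the same way from $v$. A
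horizontal leaf $I\subset\{v=y\}$ divides $\overline\D$ into an upper side,
on which $v>y$ near $I$, and a lower side. A vertical leaf meets $I$ at
most once. If they meet in $\D$ we say that they \emph{cross}; the vertical
leaf then passes from the lower side to the upper side. Call $I$
\emph{ascending} if $0$ lies on its lower side.

Each leaf has two endpoints, so the number of horizontal leaves at level
$y$ has integral $V/2$. Replacing $f(z)$ by $\overline{f(\bar z)}$
preserves $\mu$, $P$ and $V$, and exchanges upper and lower sides. We may
therefore assume that
\begin{equation}\label{eq:asc}
\int_\R\#\{\text{ascending leaves in }\{v=y\}\}\,dy\le\frac V4 .
\end{equation}

The function $M=Nf'$ is continuous and positive. Multiply $f$ by a
positive constant so that $\int M\,dm=1$. Then $P\asymp1$ by
\eqref{eq:HL}. Set
\[
\varepsilon=\frac\ell P\le\frac12,\qquad p=\frac1{1-\varepsilon},\qquad
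K=4\log\frac1\varepsilon,\qquad\lambda_j=e^{pjK},
\]
and note that $\ell\asymp\varepsilon$. For $j\ge0$ choose a finite union
$E_j$ of closed arcs with
\[
\{M\le\lambda_j\}\subset E_j\subset\{M\le2\lambda_j\},
\]
and put
\[
\Omega_j=\bigcup_{\zeta\in E_j}\Delta_\zeta,\qquad
\Gamma_j=\Omega_j\cap\overline{\D\setminus\Omega_j}.
\]
The sets $\Omega_j$ are compact and connected, contain $0$, increase with
$j$, and equal $\overline\D$ for large $j$. Also $\Omega_j\cap\T=E_j$, and
$|f'|\le2\lambda_j$ on $\Omega_j$. The set $\Gamma_j$ consists of finitely
many segments and circular arcs. It is a polar graph over the closure of
$\T\setminus E_j$, on which $|dz|\le2\,|d\arg z|$. Hence, for $g$ analytic
near $\overline\D$,
\begin{equation}\label{eq:saw}
\int_{\Gamma_j}|gf'|\,|dz|\le C\lambda_j\int_{\{M>\lambda_j\}}Ng\,dm .
\end{equation}

Finally, choose a polynomial $A$, with $A(0)$ real, such that
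\[
M^{1-\varepsilon}\le\re A\le2M^{1-\varepsilon}\qquad\text{on }\T .
\]
Then $\re A>0$ on $\overline\D$, and \eqref{eq:HL} gives
\begin{equation}\label{eq:NA}
\|NA\|_{L^p(m)}\le C/\varepsilon .
\end{equation}
Our test function is $h=\log|A|$.

\subsection{Release points}\label{ssec:release}

Let $\widehat\Omega_j$ be the union of those components of level sets of
$v$ in $\overline\D$ that meet $\Omega_j$. This set is connected. It is
also compact, because a Hausdorff limit of continua is a continuum. If a
vertical leaf $\gamma$ meets $\Omega_j$, its \emph{release point}
$r_j(\gamma)$ is the highest point of $\gamma\cap\widehat\Omega_j$. Let
$\cI_j$ be the set of ascending leaves disjoint from $\Omega_j$. These sets
decrease with $j$ and are eventually empty.

\begin{lemma}\label{lem:above}
Suppose that $\gamma$ meets $\Omega_j$ and crosses a horizontal leaf $I$
at $z$. Then $z$ is strictly above $r_j(\gamma)$ if and only if
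$I\in\cI_j$. In that case $\gamma^+\notin E_j$.
\end{lemma}

\begin{proof}
If $I\in\cI_j$, the connected set $\widehat\Omega_j$ contains $0$ and
misses $I$, so it lies on the lower side of $I$. It therefore contains
neither $z$ nor any point of $\gamma$ above $z$. Conversely, if $z$ is
strictly above $r_j(\gamma)$, then $I$ misses $\Omega_j$. As $\Omega_j$
meets $\gamma$ below $z$, all of $\Omega_j$ lies on the lower side of $I$.
\end{proof}

A release point can be far from $\Omega_j$, and it can lie on $\T$. The
next lemma shows that, on average, it behaves like a point of $\Gamma_j$.
Let $\cL_j$ be the set of vertical leaves that meet $\Omega_j$ and satisfy
$\gamma^+\notin E_j$.

\begin{lemma}\label{lem:release}
If $g$ is analytic near $\overline\D$ and $|\arg g|\le\pi/6$ on
$\overline\D$, then
\[
\int_{\cL_j}|g(r_j(\gamma))|\,d\gamma\le C\int_{\Gamma_j}|gf'|\,|dz| .
\]
\end{lemma}

\begin{proof}
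We omit the index $j$. A \emph{$\pm$-path} is a path in $\overline\D$ along
which $\pm u$ is nondecreasing and $v$ is nonincreasing. Let $W_\pm$ be
the set of $z\in\D\setminus\Omega$ such that every $\pm$-path from $z$ to
$\T$ meets $\Omega$. Two properties follow from the definition. First, a
$\pm$-path that starts in $W_\pm$ stays in $W_\pm$ as long as it avoids
$\Gamma$. Second, $W_\pm\subset\widehat\Omega$, because from any point one
can follow a level curve of $v$ to $\T$ with $\pm u$ increasing.

\medskip\noindent\textit{Step 1. Location of the release points.}
Let $\gamma\in\cL$, let $r=r(\gamma)$, and let $z_*$ be the highest point
of $\gamma\cap\Omega$. Then $z_*\in\Gamma$. The leaves with $r=z_*$
contribute at most $\int_\Gamma|g|\,|du|$ to the integral, so assume that
$r\ne z_*$.

We claim that every $z\in\gamma$ strictly between $z_*$ and $r$ lies in
$W_+\cup W_-$. Otherwise there are a $+$-path and a $-$-path from $z$ to
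$\T$, both avoiding $\Omega$. Each may first run down $\gamma$, but it
leaves $\gamma$ before reaching $z_*$ and never returns. The two paths
leave on opposite sides of $\gamma$. Their union thus contains a crosscut
that separates $z_*$ from $r$. This crosscut misses $\Omega$. It also
misses the component of $\{v=v(r)\}$ through $r$, since $v<v(r)$ on both
paths. But that component meets $\Omega$, and the union of the two is a
connected set containing $z_*$ and $r$. This contradiction proves the
claim.

By the first property, one of the sets $W_\pm$ contains the whole open arc
of $\gamma$ from $z_*$ to $r$. By the second, it contains no point of
$\gamma$ above $r$. Its indicator therefore drops from $1$ to $0$ at $r$
as we move up $\gamma$. (If $r=\gamma^+$, prolong $\gamma$ slightly beyond
$\T$.)

\medskip\noindent\textit{Step 2. Cauchy's theorem.}
Let $\chi=\mathbf 1_{W_+}$. Let $Y$ be the union of $\Gamma$ and the
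finitely many zeros of $f'$ in $\overline\D$. Near each point of
$\overline\D\setminus Y$, the pair $(u,v)$ is a coordinate system. By the
first property, $\chi$ is there nondecreasing in $u$ and nonincreasing in
$v$. So the distributions $\nu_1=\partial_u\chi$ and
$\nu_2=-\partial_v\chi$, taken with respect to $du\,dv$, are positive
measures on $\overline\D\setminus Y$. The measure $\nu_2$ is the integral
in $x$ of unit masses at the drops of $\chi$ along $\{u=x\}$.

Since $g_u+ig_v=0$, every Lipschitz function $\psi\ge0$ vanishing near $Y$
satisfies
\[
\int\psi g\,(d\nu_1-i\,d\nu_2)=-\iint\chi\,g\,(\psi_u+i\psi_v)\,du\,dv .
\]
Multiply by $e^{i\pi/4}$ and take real parts. As
$\re(e^{\pm i\pi/4}g)\ge|g|\cos(5\pi/12)$, we obtain
\[
\int\psi\,|g|\,d\nu_2\le C\iint_\D|gf'|\,|\nabla\psi|\,d\mathrm{Area}.
\]
Take $\psi=\min\{1,(\dist(\cdot,Y)/\delta-1)_+\}$ and let
$\delta\downarrow0$. This gives
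$\int|g|\,d\nu_2\le C\int_\Gamma|gf'|\,|dz|$. The same argument applies to
$W_-$, with $\nu_1=-\partial_u\chi$ and the multiplier $e^{3i\pi/4}$.
Step~1 now completes the proof.
\end{proof}

For a vertical leaf $\gamma$, define
\[
\err(\gamma)=\sum_{j:\ \gamma\in\cL_j}\bigl(h(r_j(\gamma))-(j+1)K\bigr)_+ .
\]
We use $s_+\le3e^{s/3}$, then Lemma~\ref{lem:release} and \eqref{eq:saw}
with $g=A^{1/3}$, and finally H\"older's inequality and \eqref{eq:NA}:
\begin{align}
\int\err(\gamma)\,d\gamma
&\le Ce^{-K/3}\int_\T(NA)^{1/3}\sum_{j:\ \lambda_j<M}
\lambda_j^{1-1/(3p)}\,dm\notag\\
&\le Ce^{-K/3}\int_\T(NA)^{1/3}M^{1-1/(3p)}\,dm
\le C\varepsilon^{4/3}\|NA\|_{L^p(m)}^{1/3}\le C\ell .\label{eq:err}
\end{align}

\subsection{The choice of leaves}\label{ssec:choice}

\paragraph{One leaf for each abscissa.}
Let $z_j$ maximize $(-1)^ju$ on $\Omega_j$, and put $z_{-2}=z_{-1}=0$. Let
$X_j$ be the open interval with endpoints $u(z_{j-2})$ and $u(z_j)$. These
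intervals, for $j\ge0$, partition $(a,b)$ up to a finite set.

A regular $x\in X_j$ lies strictly between $u(0)$ and $u(z_j)$, so some
leaf with abscissa $x$ separates $0$ from $z_j$. The vertical leaves that
separate $0$ from $z_j$ are linearly ordered, starting from $0$. Let
$\gamma_x$ be the first one with abscissa $x$. It meets the connected set
$\Omega_j$. Put
\[
\cE_j=\{\gamma_x:x\in X_j\text{ regular}\}.
\]
If $x,x'\in X_j$ and $x$ is closer to $u(0)$ than $x'$ is, then some leaf
with abscissa $x$ separates $0$ from $\gamma_{x'}$. Hence $\gamma_x$
precedes $\gamma_{x'}$. Consequently,
\begin{equation}\label{eq:order}
\gamma_{x_2}\text{ separates }\gamma_{x_1}\text{ from }\gamma_{x_3}
\quad\text{for regular }x_1<x_2<x_3\text{ in }X_j .
\end{equation}

\paragraph{Bundles.}
Consider the vertical leaves that meet $\Omega_j$ and cross a member of
$\cI_j$. Call two of them equivalent if they cross a common member of
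$\cI_j$. Suppose that $I,I'\in\cI_j$ cross the same vertical leaf, with $I$
below $I'$. Then $I$ separates $\Omega_j$ from $I'$, so every vertical leaf
that meets $\Omega_j$ and crosses $I'$ also crosses $I$. The relation is
therefore transitive, and any finitely many equivalent leaves cross a
common member of $\cI_j$. We call the classes \emph{$j$-bundles}.

Members of a bundle have distinct abscissas. If two of them cross
$I\in\cI_j$, any vertical leaf crossing $I$ between them separates them.
It therefore meets $\Omega_j$ and belongs to the same bundle. The abscissa
thus identifies each bundle with an interval of regular values. There are
countably many bundles, since $I$ can be taken at a rational level.

Call a family of vertical leaves \emph{$j$-convex} if all its members meet
$\Omega_j$ and its trace on every $j$-bundle is an interval, possibly
empty. By \eqref{eq:order}, $\cE_j$ is $j$-convex. The separation argument
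just used also shows the following:
\begin{quote}
$(*)$ The members of a $(j+1)$-bundle that meet $\Omega_j$ form a
subinterval of it, and this set is also a subinterval of a $j$-bundle.
\end{quote}
In particular, a $j$-convex family is $(j+1)$-convex.

The union of the families $\cE_j$ may have gaps. We fill a gap only when it
persists to the next level. This ensures that $h$ is large at the top of
each added leaf.

\begin{lemma}\label{lem:fill}
There are families
$\varnothing=\cF_{-1}\subset\cF_0\subset\cF_1\subset\cdots$ such that, for
$j\ge0$ and with $\cE_{-1}=\varnothing$,
\begin{enumerate}
\item[\rm(i)] $\cF_j$ is $j$-convex and contains $\cE_{j-1}$;
\item[\rm(ii)] every leaf in $\cF_j\setminus(\cF_{j-1}\cup\cE_{j-1})$
crosses a member of $\cI_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction, with the hypothesis that
$\cG_j=\cF_{j-1}\cup\cE_{j-1}$ is $j$-convex. This is trivial for $j=0$.
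In each $(j+1)$-bundle that meets both $\cG_j$ and $\cE_j$, take the
smallest subinterval containing the trace of $\cG_j\cup\cE_j$. Let $\cF_j$
be the union of $\cG_j$ and all these subintervals. Then (ii) holds.

By $(*)$, each added set is a subinterval of a $j$-bundle, and it meets
$\cG_j$. Hence $\cF_j$ is $j$-convex. The trace of
$\cG_{j+1}=\cF_j\cup\cE_j$ on a $(j+1)$-bundle is either one of the added
subintervals, or the trace of just one of $\cG_j$ and $\cE_j$. So
$\cG_{j+1}$ is $(j+1)$-convex.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\textit{Step 1. An upper bound for the increments of $h$.}
Let $\cF=\bigcup\cF_j$. For $\gamma\in\cF$, let $n=n(\gamma)$ be the least
index with $\gamma\in\cF_n$, and put
\[
\delta h(\gamma)=h(\gamma^+)-h(r_n(\gamma)).
\]
Let $W$ be the union, over $\gamma\in\cF$, of the open arcs of $\gamma$
from $r_n(\gamma)$ to $\gamma^+$. It is measurable, because each $\cF_j$ is
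a countable union of intervals of leaves and each $\widehat\Omega_j$ is
compact.

Suppose that a horizontal leaf $I$ meets $W$. By Lemma~\ref{lem:above},
$I\in\cI_0$, so $I$ is ascending. Let $j$ be the largest index with
$I\in\cI_j$. By the same lemma, a leaf $\gamma\in\cF$ that crosses $I$ does
so in $W$ exactly when $n(\gamma)\le j$. Since $\cF_j$ is $j$-convex,
$I\cap W$ is a single arc, up to finitely many points. The Cauchy--Riemann
equations and the bound $|\arg A|<\pi/2$ give
\[
\int_{I\cap W}h_v\,du=-\int_{I\cap W}d\arg A\le\pi .
\]
We integrate $h_v$ over $W$ in both orders. This is legitimate because
$|h_v|\,du\,dv\le|f'A'/A|\,d\mathrm{Area}$. By \eqref{eq:asc},
\begin{equation}\label{eq:calib}
\int_\cF\delta h(\gamma)\,d\gamma=\iint_Wh_v\,du\,dv\le\frac\pi4V .
\end{equation}

\medskip\noindent\textit{Step 2. Lower bounds for the increments.}
Put $\tau(\gamma)=(1-\varepsilon)\log M(\gamma^+)$. Then
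$h(\gamma^+)\ge\tau(\gamma)$, and $\tau(\gamma)>jK$ whenever
$\gamma^+\notin E_j$. If $\gamma\in\cF$ and $\gamma^+\notin E_n$, then
$\gamma\in\cL_n$, and so
\begin{equation}\label{eq:inc}
\delta h(\gamma)\ge\tau(\gamma)-(n+1)K-\err(\gamma).
\end{equation}

Suppose first that $\gamma\in\cF$ belongs to no $\cE_j$. By
Lemmas~\ref{lem:fill}(ii) and~\ref{lem:above}, $\gamma^+\notin E_{n+1}$.
Hence \eqref{eq:inc} gives $\delta h(\gamma)\ge-\err(\gamma)$.

Suppose next that $\gamma\in\cE_j$. Then $\gamma\in\cF$ and $n\le j+1$. We
claim that
\[
\delta h(\gamma)\ge\bigl(\tau(\gamma)-(j+1)K\bigr)_+-K-\err(\gamma).
\]
If $\gamma^+\notin E_n$, this follows from \eqref{eq:inc} and
$\tau(\gamma)>nK$. If $\gamma^+\in E_n$, then $\delta h(\gamma)=0$ and
$\tau(\gamma)\le nK+\log2$, so the claim holds because $K\ge\log2$.

Insert these bounds in \eqref{eq:calib} and use \eqref{eq:err}. The result
is
\begin{equation}\label{eq:sum}
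(1-\varepsilon)\sum_j\int_{X_j}\log^+\frac{M(\gamma_x^+)}{\lambda_{j+1}}\,dx
\le\frac\pi4V+CK\ell .
\end{equation}

\medskip\noindent\textit{Step 3. Return to the law.}
For regular $x$ we have
\[
\rho(x)=\frac1{2\pi}\sum_{t:\ u(e^{it})=x}\frac1{|\partial_tu(e^{it})|}
\ge\frac1{2\pi M(\gamma_x^+)} .
\]
Let $M^*$ be the decreasing rearrangement of $M$ on $(0,1)$, and put
$\Lambda_J=1+M^*(t_J/4)$. Since $\int M^*=1$, we have
$\sum_Jt_J\Lambda_J\le C$.

Let $x\in J\cap X_j$ with $j\ge2$. Then $x$ lies outside the interval
$u(\Omega_{j-2})$, so one of the sets $\{u>x\}$ and $\{u\le x\}$ misses
$E_{j-2}$. Hence
\[
m(M>\lambda_{j-2})\ge T(x)\ge t_J/2,
\]
and $\lambda_{j-2}\le\Lambda_J$. Thus $\lambda_{j+1}\le e^{6K}\Lambda_J$.
The last inequality is trivial for $j<2$.

We use these two estimates in \eqref{eq:sum}, together with
$(1-\varepsilon)^{-1}\le1+2\varepsilon$ and $\varepsilon V\le\ell$. This
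gives
\[
\sum_J\int_J\log^+\frac1{\Lambda_J\,\rho(x)}\,dx\le\frac\pi4V+CK\ell .
\]
By concavity of the logarithm,
\[
\sum_J|J|\log^+\frac{t_J\Lambda_J}{|J|}\le\ell\log(1+C/\ell)\le CK\ell .
\]
Adding the two inequalities and applying Lemma~\ref{lem:blocks}, we get
$\cS(\mu)\le\frac\pi4V+CK\ell$. Since $K=4\log(P/\ell)$, the proof is
complete.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:value}}

Let $P=\cJ(u)<\infty$. Proposition~\ref{prop:lower} implies
$\cS(\mu)\le CP$. Combining \eqref{eq:grossup} with
Proposition~\ref{prop:lower}, and recalling that $P/\ell\ge2$, we find
\[
\cJ(u^\#)\le\frac4\pi\cS(\mu)+C\ell\log\frac P\ell
\le\cV(u)+C\ell\log\frac P\ell .
\]
The choice $u=\re f_U$ gives the statement for domains. This proves
Theorem~\ref{thm:main}.

If $\cS(\mu)=\infty$, Proposition~\ref{prop:lower} shows that no embedding
has finite perimeter. Otherwise \eqref{eq:grossup} gives the upper bound in
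Theorem~\ref{thm:value} for $\Per(U^G_\mu)$, and hence for $\mc(\mu)$. In
the infimum defining $\mc(\mu)$ we may then restrict to domains with
$\Per(U)\le C(\cS(\mu)+\ell)$. For these, Proposition~\ref{prop:lower}
gives the lower bound. The optimality of the error term is shown in
Remark~\ref{rem:sharp}.\qed

\section{A family of domains for which the logarithm appears}
\label{sec:family}

We now prove Theorem~\ref{thm:sharp}. The domain is a steep staircase
corridor. Along each half of it, the tilt makes the exit density small on
one wall, and narrow wells make it equally small on the other.

Let $L$ be large, and let $\delta=1/n\le L^{-3}$ with $n$ an integer. Let
$B$ be the interior of
\[
\bigcup_{k=-n}^{n-1}[k\delta,(k+1)\delta]\times
[Lk\delta-1,\,L(k+1)\delta+1].
\]
For $0\le k<n$ define the well
\[
D_k=(k\delta,(k+1)\delta)\times(L(k-1)\delta-1,\,Lk\delta-1],
\]
and put $U=B\cup\bigcup_k(D_k\cup(-D_k))$. This is a domain whose vertical
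sections are intervals, so it is simply connected. The boundary of $B$ has
length $4L+8$, and each of the $2n$ wells adds $2L\delta$. Hence
\begin{equation}\label{eq:perU}
\Per(U)=8L+8,\qquad\ell=2 .
\end{equation}
The law $\mu=\mu_U$ is symmetric, has support $[-1,1]$, and has atoms at
$\pm1$.

\begin{proposition}\label{prop:family}
One has $\cS(\mu)\ge2\pi L+2\log L-C$.
\end{proposition}

\begin{proof}
Put $\kappa=\frac\pi2(1+L^2)$. For $z=x+iy$ write
\[
\frac\pi2(1-iL)z=\sigma+\frac{i\pi}2t,\qquad t=y-Lx,\qquad
\sigma=\kappa x+\frac\pi2Lt .
\]
Let $\Sigma=\{|t|<1\}$ and $\theta=1+2L\delta$. Then
\[
\Sigma\cap\{|x|<1\}\subset U\subset\theta\Sigma .
\]
The harmonic measure of $\Sigma$ at $0$ is $d\sigma/(2\pi\cosh\sigma)$ on
each edge. Its Green function with pole $0$ is
\begin{equation}\label{eq:green}
\frac12\log\frac{\cosh\sigma+\cos(\pi t/2)}{\cosh\sigma-\cos(\pi t/2)}
\le Ce^{-\sigma}(1-|t|)\qquad(\sigma\ge1).
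\end{equation}
Fix $x\in[2/L,1-1/L]\setminus\delta\mathbb Z$, and put
$s=\kappa x-\pi L/2\ge L$. The points with abscissa $x$ on the lower and
upper edges of $\Sigma$ have $\sigma=s$ and $\sigma=s+\pi L$. Since
$(\theta-1)\kappa=O(1)$, dilation by $\theta$ changes the exponentials
below by bounded factors only.

\medskip\noindent\textit{The tail.}
The part $s+1<\sigma<s+2$ of the lower edge has harmonic measure
$\asymp e^{-s}$ in $\Sigma$. The same is true in the rectangle
$\Sigma\cap\{|\sigma|<\kappa-\pi L/2\}$, which lies in $U$. Indeed,
$\kappa-\pi L/2\ge s+L$, so the paths that first visit a short side
contribute at most $Ce^{-s-2L}$. Points of this part of the edge have
abscissa greater than $x+1/\kappa$, and they lie within $2\delta$ of
$\partial(\theta\Sigma)$. As $\delta\kappa\le C/L$, Brownian motion from
such a point leaves $U$ before moving a distance $1/\kappa$ with
probability at least $1/2$. Therefore
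\[
T(x)\ge ce^{-s}.
\]

\medskip\noindent\textit{The mean excess.}
Let $X$ and $X'$ be the abscissas of the exit points from $U$ and from
$\theta\Sigma$. By optional stopping and the formula for harmonic measure,
\[
T(x)\xi(x)=\mathbf E(X-x)_+\le\mathbf E(X'-x)_+\le Ce^{-s}/\kappa .
\]

\medskip\noindent\textit{The density.}
The Green function $G$ of $U$ with pole $0$ is at most that of
$\theta\Sigma$. Work in the column $k\delta<\re z<(k+1)\delta$ containing
$x$. By \eqref{eq:green},
\begin{equation}\label{eq:Gsmall}
G\le CL\delta\,e^{-s-\pi L}
\end{equation}
within distance $\delta$ of the ceiling of the column, while
$G\le CL\delta e^{-s}$ on the mouth of $D_k$. The well has width $\delta$
and depth $L\delta$, and $G$ vanishes on its other three sides. So
\eqref{eq:Gsmall} also holds within distance $\delta$ of its floor.

The density $\rho(x)$ is $1/(2\pi)$ times the sum of the inner normal
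derivatives of $G$ at the two boundary points with abscissa $x$. The
gradient estimate in half-discs of radius $\dist(x,\delta\mathbb Z)$ gives
\[
\rho(x)\le CLe^{-s-\pi L}\frac{\delta}{\dist(x,\delta\mathbb Z)} .
\]

By \eqref{eq:beta}, $\beta'=\rho\cdot T\xi/T^2$. The three estimates and
$\kappa\asymp L^2$ yield
\[
\log\frac1{\beta'(x)}\ge\pi L+\log L-C
-\log\frac{\delta}{\dist(x,\delta\mathbb Z)} .
\]
The last logarithm has bounded integral over $[0,1]$. Integrating over
$[2/L,1-1/L]$ and using the symmetry of $\mu$, we obtain
$\cS(\mu)\ge2(1-3/L)(\pi L+\log L)-C$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Proposition~\ref{prop:lower} gives $\cS(\mu)\le CL$, so
\eqref{eq:grosslow} applies. With Proposition~\ref{prop:family} and
\eqref{eq:perU}, it shows that
\[
\Per(\Bs(U))\ge8L+\frac8\pi\log L-C\ge\Per(U)+\frac8\pi\log L-C .
\]
The domain $\frac12U$ has width $1$ and perimeter $P=4L+4$, and it has the
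required property.
\end{proof}

\begin{remark}\label{rem:sharp}
For these laws $\cS(\mu)\asymp L$ and
$\mc(\mu)\le\frac4\pi\cS(\mu)-\frac8\pi\log L+C$. The error term in
Theorem~\ref{thm:value} therefore has the optimal order.
\end{remark}

\begin{remark}
The slits of $U$ play no essential role. As $r\uparrow1$, the widths and
perimeters of the analytic Jordan domains $f_U(r\D)$ converge to those of
$U$, and the perimeters of their symmetrizations have lower limit at least
$\Per(\Bs(U))$. The logarithmic increase thus occurs for domains with
real-analytic boundary.
\end{remark}

\section{An illustration}

Let $\mu_\alpha$ have density $c_\alpha\exp(-|x|^{-\alpha})$ on $(-1,1)$.
According to \cite{B}, $\mc(\mu_\alpha)$ is finite for $0<\alpha<1$ and
infinite for $\alpha=1$. Theorem~\ref{thm:value} gives the exact rate of
blow-up. Uniformly for $1/2\le\alpha<1$, both $T(x)$ and $\xi(x)$ are
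comparable to $1-|x|$. By \eqref{eq:beta},
$\log(1/\beta')=|x|^{-\alpha}+O(1)$, so
$\cS(\mu_\alpha)=2/(1-\alpha)+O(1)$. Hence
\[
\mc(\mu_\alpha)=\frac{8}{\pi(1-\alpha)}+O\Bigl(\log\frac1{1-\alpha}\Bigr)
\qquad(\alpha\uparrow1).
\]

\section{Concluding remarks and open problems}

Let $\mathfrak d(P)$ be the supremum of $\Per(\Bs(U))-\Per(U)$ over domains
of width $1$ and perimeter at most $P$. We have shown that, for large $P$,
\[
\frac4\pi\log P-C\le\mathfrak d(P)\le C\log P .
\]
Two refinements remain open.

\paragraph{The coefficient of the logarithm.}
Does $\mathfrak d(P)/\log P$ tend to $4/\pi$? Our argument loses several
multiples of $K$ on each selected leaf, so it does not decide this.

\paragraph{A remainder depending only on the conjugate function.}
Since $\cV(u)$ is the $L^1$ norm of $(-\Delta)^{1/2}u$,
Theorem~\ref{thm:main} is an inequality of P\'olya--Szeg\H{o} type for the
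half-Laplacian. Can its remainder be replaced by
$C\ell\log(2+\cV(u)/\ell)$?

\section{Appendix: Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
By \eqref{eq:beta} and $T\asymp t_J$, it suffices to show that
$\sum_J\int_J|\log(\xi/|J|)|\,dx\le C\ell$. For $x\in J=J_k^+$, the
identity $T\xi=\int_x^bT$ gives
\[
\frac12(\sup J-x)\le\xi(x)\le2\sum_{i\ge k}2^{k-i}|J_i^+| .
\]
The left inequality implies $\int_J\log^+(|J|/\xi)\le C|J|$. Since
$\log^+s\le s$, we also have $\int_J\log^+(\xi/|J|)\le\sup_J\xi$. By the
right inequality, these suprema have sum at most $4\ell$. The blocks
$J_k^-$ are treated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsc}]
The quantile functions converge uniformly. Hence the endpoints and the
medians converge, and $\beta_n\to\beta$ at every point of
$O=(a,x_0)\cup(x_0,b)$ that is not an atom of $\mu$. Fix a compact set
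$E\subset O$ and a small $\delta>0$. The function $s\mapsto\log^+(1/s)$ is
convex and nonincreasing, and
$\int_x^{x+\delta}\beta_n'\le\beta_n(x+\delta)-\beta_n(x)$ for $x\in E$ and
large $n$. Jensen's inequality therefore gives
\[
\int_E\log^+\frac{\delta}{\beta_n(x+\delta)-\beta_n(x)}\,dx
\le\int_E\frac1\delta\int_x^{x+\delta}\log^+\frac1{\beta_n'(y)}\,dy\,dx
\le\cS(\mu_n).
\]
Apply Fatou's lemma as $n\to\infty$, and again as $\delta\downarrow0$.
Then let $E$ increase to $O$.
\end{proof}

\end{document}
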